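# Nonsmooth H∞ Synthesis of Static Controllers: Convergence to a Local Minimum for Almost Every Four-Block Plant

Claude

*Autonomous unpublished manuscript*

**Abstract—** Apkarian and Noll showed that the accumulation points of their nonsmooth H∞ synthesis method are critical. We strengthen this conclusion for static controllers with an arbitrary affine structure, including sparse and decentralized gains. The plant is assumed to have more disturbances than measurements and more performance outputs than controls, and to lie outside a proper algebraic set. We give two descent methods whose iterates then converge, from every stabilizing start, to a stabilizing local minimizer. The first uses no Lyapunov variables and converges linearly. The second uses a Lyapunov matrix and converges quadratically. The rates are asymptotic, and subproblems are solved exactly. Nothing is assumed about peak frequencies, multiplicities, strict complementarity or isolation of solutions. For other dimensions, the same holds for almost every plant if the iterates accumulate at a stable, controllable and observable closed loop.

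**Index Terms—** H∞ synthesis, static output feedback, nonsmooth optimization, saddle points, genericity, quadratic convergence.

## I. INTRODUCTION

We study the minimization of the closed-loop H∞ norm over structured static controllers. The method of Apkarian and Noll [1] treats this problem directly in the controller parameters. Its convergence theorem says that accumulation points are Clarke critical, under the hypothesis (H) that the norm is attained at finitely many frequencies. The theorem does not say whether the iterates converge, how fast, or whether the limit is locally optimal.

Later work answers these questions in part. Proximity control [2] gives subsequential convergence to critical points for semi-infinite eigenvalue functions, and convergence to a single critical point is studied in [3]. For static output feedback, [4], [5] bound the effort needed to reach approximate stationarity. Global optimality results rely on the hidden convexity of state feedback [6], [7] or of full-order control [8], [9]. Local superlinear rates are known when the solution satisfies nondegeneracy conditions [10], [11].

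In general optimization, nondegeneracy holds after almost every linear perturbation of the problem [12], [13], and randomly initialized proximal methods then avoid saddle points [14]. This is the work closest to ours, but it changes the cost function. Its conclusions fail when the *plant* is perturbed instead. We show that minimizers are non-isolated on one open set of plants, and that (H) fails on another.

We prove that, for almost every plant, the remaining degeneracy is harmless. At a critical controller with a controllable and observable closed loop, every solution of the linearized optimality equations generates a line of exact solutions. This gives a normal form (Theorem 1) and a necessary and sufficient test for local optimality (Corollary 1). The main result is Theorem 2. For almost every four-block plant, it replaces "accumulation points are critical" by "the sequence converges to a local minimizer, linearly or quadratically". Unlike [1], it does not cover dynamic controllers.

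The algorithms are built from known devices. These are proximity control [2], steps along negative curvature [15], small perturbations of the iterate [16], and Gauss–Newton steps under an error bound [17], [18]. Local minimality alone can be enforced by densely sampling a ball of fixed radius [19], but this gives no rate. Our use of the semialgebraic Sard theorem is inspired by [12]. To our knowledge, Proposition 1 and the two theorems are new.

Section II states the problem and gives three examples. Section III derives the optimality conditions, and Section IV analyzes them for generic plants. Section V presents the algorithms and proves convergence.

## NOTATION

We write $|\cdot|$ for Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the scalar product, $*$ for the adjoint and $\dagger$ for the pseudoinverse. We put $\mathrm{He}(Y)=Y+Y^T$ and $\lambda^+(Y)=\max\{0,\lambda_{\max}(Y)\}$. The largest singular value is $\bar\sigma$, and $\partial f$ is the Clarke subdifferential [20]. The constant $C$ may change from line to line. A *proper algebraic set* is the zero set of a nonzero polynomial. It is closed and has measure zero.

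## II. STATIC H∞ SYNTHESIS

Consider the plant

$$
\begin{bmatrix}\dot\xi\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&0\end{bmatrix}
\begin{bmatrix}\xi\\ w\\ u\end{bmatrix},
$$

where $\xi,w,u,z,y$ have positive dimensions $n,m_1,m_2,p_1,p_2$. It is *four-block* if $m_1>p_2$ and $p_1>m_2$. We identify it with the point $P=(M_0,\tilde B,\tilde C)$ of a Euclidean space, where

$$
M_0=\begin{bmatrix}A&B_1\\ C_1&D_{11}\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}B_2\\ D_{12}\end{bmatrix},\qquad
\tilde C=\begin{bmatrix}C_2&D_{21}\end{bmatrix}.
$$

The control law is $u=K(x)y$, with $K(x)=K_0+\sum_{i=1}^d x_iK_i$ and $K_1,\dots,K_d$ linearly independent. The dimensions and the $K_i$ are fixed throughout. The closed loop is given by

$$
M(x)=\begin{bmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal D\end{bmatrix}=M_0+\tilde BK(x)\tilde C,
\qquad T(x,s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B+\mathcal D .
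$$

Let $\mathcal K$ be the open set of $x$ for which $\mathcal A$ is Hurwitz. We minimize $f(x)=\|T(x,\cdot)\|_\infty$ over $\mathcal K$, and put $f=+\infty$ elsewhere. A point $x\in\mathcal K$ is *irreducible* if $(\mathcal A,\mathcal B,\mathcal C)$ is controllable and observable. This is an open condition.

*Example 1. Critical points that are not minima.* Let $\dot\xi=-\xi+w+u_1$, $z=\xi+u_2$, $y=(w,\xi)$ and $K(x)=\mathrm{diag}(x,-x)$. Appending zero channels to $w$ and $z$ makes the plant four-block. Here $f(x)=|1-x^2|$. For every nearby plant, the largest maximizer of $f$ on $[-1,1]$ is an interior point. It is critical, so the methods of [1] stop there, but it is not a local minimizer. □

*Example 2. Non-isolated minima.* Let $K$ be a full $2\times2$ gain and $e_1,e_2\in\mathbb R^3$ coordinate vectors. Take $A=-1$, $B_1=e_1^T$, $C_1=e_1+e_2$, $D_{12}^T=D_{21}=[0\ \ I_2]$, and the other blocks zero. At $K=0$ the gain $\sqrt{2/(1+\omega^2)}$ is a simple singular value with a nondegenerate maximum at $\omega=0$. The gain is even in $\omega$, so for nearby plants and small $K$,

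$$
f=\bar\sigma(T_0),\qquad T_0=P_{11}+P_{12}YP_{21},\qquad Y=K(I-P_{22}K)^{-1},
$$

where the $P_{ij}$ are the open-loop transfer matrices at $s=0$.

Let the unit vector $e$ span $\ker P_{21}$, and put $\mu=|P_{11}e|$ and $g=P_{11}e/\mu$. Then $T_0e=\mu g$, so $f\ge\mu$. The vector $P_{11}^Tg-\mu e$ is orthogonal to $e$, and hence equals $P_{21}^Tb$ for some $b$. At the reference plant, $b=0$ and $P_{12}^Tg\ne0$. Thus $Y^TP_{12}^Tg=-b$ defines a two-dimensional plane passing close to $Y=0$. On it $T_0^Tg=\mu e$, so $\mu\approx\sqrt2$ is a singular value, and for small $Y$ it is the largest. Every nearby plant therefore has a surface of minimizers. □

*Example 3. Failure of (H).* Let $n=1$ and $\gamma=f(x)$. Then

$$
(\omega^2+\mathcal A^2)\det\big(\gamma^2I-T(x,j\omega)^HT(x,j\omega)\big)=c_0+c_1\omega^2,\qquad c_0,c_1\ge0 .
$$

Hence $f$ is the larger of the gains at $0$ and $\infty$, and every frequency is a peak when these agree. Take a first-order plant with scalar gain $x$ and $T=\mathrm{diag}(0,\frac2{s+1}-x)$. The two gains cross at $x=1$ with slopes $-1$ and $1$. For all nearby plants the crossing persists, and it is a local minimizer at which (H) fails. □

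## III. OPTIMALITY CONDITIONS IN CLOSED LOOP

For $x\in\mathcal K$ and a closed set $\Omega\subset[0,\infty]$ define the convex model

$$
m_\Omega(x,h)=\max_{\omega\in\Omega}\bar\sigma\big(T(x,j\omega)+T'(x,j\omega)h\big),\qquad m=m_{[0,\infty]},
$$

where $T'$ is the derivative in $x$. The map $T:\mathcal K\to H_\infty$ is smooth. So on each compact ball in $\mathcal K$ there is a $\kappa$ with

$$
|f(x+h)-m(x,h)|\le\tfrac\kappa2|h|^2. \tag{1}
$$

The chain rule [20, Thm. 2.3.10] gives $\partial f(x)=\partial_hm(x,0)$. Thus $x$ is critical if and only if $h=0$ minimizes $m(x,\cdot)$.

For $v=(x,X,\gamma)$ with $X$ symmetric, let

$$
G(v)=\begin{bmatrix}\mathrm{He}(X\mathcal A)&X\mathcal B&\mathcal C^T\\ \mathcal B^TX&-\gamma I&\mathcal D^T\\ \mathcal C&\mathcal D&-\gamma I\end{bmatrix}
=\mathrm{He}\big(L^TM(x)R\big)-\gamma\,\mathrm{diag}(0,I,I),
$$

$$
L=\begin{bmatrix}X&0&0\\0&0&I\end{bmatrix},\qquad R=\begin{bmatrix}I&0&0\\0&I&0\end{bmatrix}.
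$$

The matrix $G$ has size $N=n+m_1+p_1$ and is quadratic in $v$. We label its blocks $\xi,w,z$.

We use the nonstrict bounded real lemma [21] in the following form. For $x\in\mathcal K$ and $\gamma>0$, the inequality $G(x,X,\gamma)\preceq0$ implies $f(x)\le\gamma$. Conversely, if $f(x)\le\gamma$ and $(\mathcal A,\mathcal B)$ is controllable, then such an $X$ exists.

Call $v$ *feasible* if $G(v)\preceq0$. Let $\mathcal V(x)$ be the set of feasible points of the form $(x,X,f(x))$. For symmetric $Z$ put

$$
\mathcal L=\gamma+\langle Z,G(v)\rangle,\qquad \Psi(v,Z)=\big(\nabla_v\mathcal L,\ G(v)Z\big).
$$

**Lemma 1:** Let $\bar x$ be irreducible.

1. $\mathcal V(\bar x)$ is nonempty, convex and compact, and its points have $X\succ0$ and $\gamma>0$.
2. Every neighborhood of $\mathcal V(\bar x)$ contains $\mathcal V(x)$ for all $x$ near $\bar x$.
3. If $\bar x$ is critical, each $\bar v\in\mathcal V(\bar x)$ has a *multiplier*, that is, a matrix $\bar Z\succeq0$ with $\Psi(\bar v,\bar Z)=0$.

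*Proof:* Irreducibility gives $f(\bar x)>0$ and $\mathcal V(\bar x)\neq\emptyset$. Convexity is clear. By Schur complements, feasibility implies

$$
\mathrm{He}(X\mathcal A)+\gamma^{-1}\mathcal C^T\mathcal C\preceq0,\qquad
\mathrm{He}(X\mathcal A)+\gamma^{-1}X\mathcal B\mathcal B^TX\preceq0 .
$$

Hence $\gamma^{-1}W_o\preceq X\preceq\gamma W_c^{-1}$, where the closed-loop Gramians $W_o,W_c$ are positive definite and continuous near $\bar x$. With the continuity of $f$, this proves 1 and 2.

If $\bar x$ is critical, (1) shows that $\bar v$ locally minimizes $\gamma+\frac\kappa2|x-\bar x|^2$ over feasible points. Let $\mathrm{He}(X_0\mathcal A)=-I$. Then $G'(\bar v)(0,X_0,t)\prec0$ for large $t$. This is Robinson's constraint qualification, so a multiplier exists [22, Ch. 3]. ∎

**Lemma 2:** For four-block plants outside a proper algebraic set $\mathcal E_1$, every $x\in\mathcal K$ is irreducible and the sublevel sets of $f$ are compact.

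*Proof:* Require that $D_{12}$ be injective and that the pair

$$
\big((I-D_{12}D_{12}^\dagger)C_1,\ A-B_2D_{12}^\dagger C_1\big)
$$

be observable. Require the same of the transposed plant. These conditions say that certain rational functions of $P$ do not vanish. The functions are not identically zero, because $p_1>m_2$ and $m_1>p_2$. This defines $\mathcal E_1$.

Suppose $\mathcal A\xi=\lambda\xi$ and $\mathcal C\xi=0$. Then $KC_2\xi=-D_{12}^\dagger C_1\xi$, and the eigenvector test for the displayed pair gives $\xi=0$. So the closed loop is observable for every $x\in\mathbb R^d$. Controllability follows by transposition.

Sublevel sets are bounded because $f\ge\bar\sigma(D_{11}+D_{12}KD_{21})$. Let $x_i\to x$ with $f(x_i)\le\gamma$. Then $T(x,\cdot)$ is bounded by $\gamma$ in the open right half-plane, so it has no pole in the closed one. Its realization is minimal, so $x\in\mathcal K$ and $f(x)\le\gamma$. ∎

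## IV. CRITICAL POINTS OF GENERIC PLANTS

### A. Preparation

In this section $\bar x$ is an irreducible critical point, $\bar\gamma=f(\bar x)$, $\bar v\in\mathcal V(\bar x)$, and $\bar Z$ is a multiplier. Since $G(\bar v)\bar Z=0$, there is an orthonormal basis in which

$$
\bar Z=\mathrm{diag}(Z_1,0,0),\qquad G(\bar v)=\mathrm{diag}(0,0,-\Sigma),\qquad Z_1\succ0,\ \Sigma\succ0 .
$$

Numerical block indices refer to this basis. Block 2 is present exactly when strict complementarity fails.

For symmetric $E,W$, the equation $E\bar Z+G(\bar v)W=0$ is equivalent to

$$
E_{11}=0,\quad E_{21}=0,\quad W_{31}=\Sigma^{-1}E_{31}Z_1,\quad W_{32}=0,\quad W_{33}=0. \tag{2}
$$

Two solutions $(E,W)$ and $(\tilde E,\tilde W)$ satisfy $\langle E,\tilde W\rangle=\langle E_{22},\tilde W_{22}\rangle+2\langle E_{31},\Sigma^{-1}\tilde E_{31}Z_1\rangle$. The last term is symmetric in $E$ and $\tilde E$, so

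$$
\langle E,\tilde W\rangle-\langle\tilde E,W\rangle=\langle E_{22},\tilde W_{22}\rangle-\langle\tilde E_{22},W_{22}\rangle. \tag{3}
$$

### B. The Linearized Optimality System

**Proposition 1:** There is a proper algebraic set $\mathcal E_0$ such that the following holds for $P\notin\mathcal E_0$ and all $(\bar v,\bar Z)$ as above. The kernel of $\Psi'(\bar v,\bar Z)$ has the form $\mathcal N\times\{0\}$. On the affine space $\bar v+\mathcal N$ we have $\gamma=\bar\gamma$ and $\Psi(\cdot,\bar Z)=0$.

*Proof: Step 1. The exceptional set.* The set $\{(P,v,Z):\Psi=0\}$ is semialgebraic. Partition it into finitely many smooth semialgebraic manifolds on which $G$ and $Z$ have constant ranks. By the semialgebraic Sard theorem [23, Ch. 9], the critical values of the projections of these manifolds to $P$ form a semialgebraic set of lower dimension. They therefore lie in a proper algebraic set $\mathcal E_0$.

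Let $P\notin\mathcal E_0$ and let $\dot P$ be any direction. The manifold containing $(P,\bar v,\bar Z)$ then carries a curve through this point with a velocity $(\dot P,\dot v,\dot Z)$. Put $H=\nabla^2_{vv}\mathcal L$ and $\dot G=G'\dot v+G_P\dot P$. Differentiation gives

$$
H\dot v+G'^*\dot Z+\mathcal L_{vP}\dot P=0,\qquad \dot G\bar Z+G\dot Z=0. \tag{4}
$$

The derivative of a symmetric family of constant rank vanishes as a bilinear form on the kernel. Hence $\dot G_{22}=0$ and $\dot Z_{22}=0$.

*Step 2. Kernel directions preserve the gradient in $P$.* Let $(\eta,\delta Z)\in\ker\Psi'$, and let $\delta$ denote differentiation in this direction with $P$ fixed. Then

$$
H\eta+G'^*\delta Z=0,\qquad \delta G\,\bar Z+G\,\delta Z=0. \tag{5}
$$

By (3), $\langle\delta G,\dot Z\rangle=\langle\dot G,\delta Z\rangle$. Pair the first equation of (4) with $\eta$, pair that of (5) with $\dot v$, and subtract. This leaves

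$$
\langle\eta,\mathcal L_{vP}\dot P\rangle+\langle\delta Z,G_P\dot P\rangle=0 .
$$

Since $\dot P$ is arbitrary, $\delta(\nabla_P\mathcal L)=0$.

Put $\Gamma=LZR^T$ and $\Delta=\delta K$. The gradients of $\mathcal L$ in $M_0,\tilde B,\tilde C$ are $2\Gamma$, $2\Gamma\tilde C^TK^T$ and $2K^T\tilde B^T\Gamma$. Therefore

$$
\delta\Gamma=0,\qquad \Gamma\tilde C^T\Delta^T=0,\qquad \Delta^T\tilde B^T\Gamma=0. \tag{6}
$$

*Step 3. The multiplier does not move.* A vector $e\in\ker G$ satisfies $\gamma e_w=[\mathcal B^T\ \mathcal D^T]Le$ and $\gamma e_z=[\mathcal C\ \mathcal D]Re$. Since $X\succ0$ and $\gamma>0$, both $L$ and $R$ are injective on $\ker G$. Write $\bar Z=VV^T$ with $V$ of full column rank. Then $\Gamma=(LV)(RV)^T$, and both $LV$ and $RV$ have full column rank. So (6) yields

$$
\Delta\tilde CR\bar Z=0,\qquad \Delta^T\tilde B^TL\bar Z=0. \tag{7}
$$

Also, $\nabla_v\mathcal L=0$ and (2) give $\delta\gamma=-\langle\bar Z,\delta G\rangle=0$.

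Write out the block rows $w$ and $z$ of the second equation in (5), and the $X$-component of the first. By (7), all terms containing $\delta M=\tilde B\Delta\tilde C$ vanish. What remains is

$$
\gamma\,\delta Z_{w\bullet}=[\mathcal B^T\ \mathcal D^T]\,\delta(LZ),\qquad
\gamma\,\delta Z_{z\bullet}=[\mathcal C\ \mathcal D]R\,\delta Z,\qquad
\mathrm{He}(\mathcal A\,\delta Z_{\xi\xi}+\mathcal B\,\delta Z_{w\xi})=0 .
$$

Multiply the first equation by $R^T$ and use $\delta\Gamma=0$. This gives $\delta Z_{w\xi}=0$ and $\delta Z_{ww}=0$. The lower block row of $\delta\Gamma=0$ gives $\delta Z_{z\xi}=0$ and $\delta Z_{zw}=0$. The second equation now gives $\delta Z_{zz}=0$. The third gives $\delta Z_{\xi\xi}=0$, because $\mathcal A$ is Hurwitz. Thus $\delta Z=0$.

*Step 4. The direction generates exact solutions.* Now $0=\delta\Gamma=\delta L\,V(RV)^T$, so $\delta L\,\bar Z=0$. We have the exact expansion

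$$
G(\bar v+\eta)=G(\bar v)+\delta G+\mathrm{He}(\delta L^T\tilde B\Delta\tilde CR).
$$

By (5), (7) and $\delta L\,\bar Z=0$, each term annihilates $\bar Z$. Finally, $\nabla_v\mathcal L(\cdot,\bar Z)$ is affine and $H\eta=0$, so this gradient vanishes at $\bar v+\eta$. ∎

In particular, $\partial_Z\Psi$ is injective at $\bar v$. Since $\Psi$ is affine in $Z$, the multiplier is unique.

### C. Normal Form

Let the index 0 denote the union of blocks 1 and 2. As usual in semidefinite programming [22], we introduce the Schur complement and the curvature form

$$
S(v)=-G_{00}+G_{03}G_{33}^{-1}G_{30},\qquad
Q(\eta,\eta)=\big\langle\bar Z,\ G''(\eta,\eta)-2(G'\eta)\,G(\bar v)^\dagger\,(G'\eta)\big\rangle .
$$

Near $\bar v$, feasibility means $S(v)\succeq0$. The derivative of $S$ at $\bar v$ is $S'\eta=-(G'\eta)_{00}$. We put $\mathcal T_0=\ker S'$ and $a=(S_{11},S_{21})$.

**Theorem 1:** Let $P\notin\mathcal E_0$, let $\bar x$ be an irreducible critical point, and let $\bar v\in\mathcal V(\bar x)$. Then $S$ can be completed to smooth local coordinates $(\alpha_+,\alpha_-,\beta,S)$, centered at $\bar v$, in which

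$$
\gamma=\bar\gamma+|\alpha_+|^2-|\alpha_-|^2+\langle Z_1,S_{11}\rangle+\varphi(\beta,S). \tag{8}
$$

Here $\varphi$ and $\nabla\varphi$ vanish whenever $a=0$. Locally $\bar v+\mathcal N=\{\alpha_\pm=0,\ a=0\}$. The dimension of $\alpha_-$ is the number of negative eigenvalues of $Q$ on $\mathcal T_0$.

*Proof:* Define

$$
\psi=\gamma-\bar\gamma-\langle Z_1,S_{11}\rangle=\mathcal L(v,\bar Z)-\bar\gamma-\langle Z_1,G_{13}G_{33}^{-1}G_{31}\rangle .
$$

Its Hessian at $\bar v$ is $Q$. By Proposition 1, the first block column of $G$ vanishes on $\bar v+\mathcal N$. Hence so do $a$, $\psi$ and $\nabla\psi$. In particular, $Q\mathcal N=0$ and $\mathcal N\subset\mathcal T:=\ker a'(\bar v)$. We claim that

$$
\eta\in\mathcal T,\quad Q\eta=S'^*W\qquad\Longrightarrow\qquad W=0,\quad\eta\in\mathcal N. \tag{9}
$$

To see this, define a symmetric $\delta Z$ by $\delta Z_{00}=W$, $\delta Z_{31}=\Sigma^{-1}(G'\eta)_{31}Z_1$, $\delta Z_{32}=0$ and $\delta Z_{33}=0$. Then (2) holds for $(G'\eta,\delta Z)$, and $H\eta+G'^*\delta Z=Q\eta-S'^*W=0$. So $(\eta,\delta Z)\in\ker\Psi'$, and Proposition 1 gives (9).

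There are three consequences.

- (i) $S'$ is onto. Take $\eta=0$ in (9).
- (ii) The null space of the form $Q|_{\mathcal T}$ is $\mathcal N$. Indeed, $Q\eta\perp\mathcal T$ implies $Q\eta\in\mathrm{range}\,a'^*\subset\mathrm{range}\,S'^*$.
- (iii) The restriction of $S'_{22}$ to $\mathcal N$ is onto. Suppose $W_{22}\perp S'_{22}\mathcal N$. By (ii), the functional $\langle W_{22},S'_{22}\,\cdot\rangle$ agrees on $\mathcal T$ with $Q(\eta,\cdot)$ for some $\eta\in\mathcal T$. So $Q\eta=S'^*W$ for a $W$ with this block $W_{22}$, and (9) gives $W_{22}=0$.

Let $\mathcal F$ be a complement of $\mathcal N\cap\mathcal T_0$ in $\mathcal T_0$. By (iii), $\mathcal T=\mathcal F\oplus\mathcal N$. By (ii), $Q$ is nondegenerate on $\mathcal F$.

Choose linear maps $\alpha$ and $\beta$ of $v-\bar v$ such that $\alpha$ is bijective on $\mathcal F$ and zero on $\mathcal N$, while $\beta$ is bijective on $\mathcal N\cap\mathcal T_0$ and zero on $\mathcal F$. By (i), $(\alpha,\beta,S)$ are local coordinates. The space $\bar v+\mathcal N$ lies in $\{\alpha=0,\ a=0\}$ and has the same dimension by (iii). So the two coincide locally.

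In these coordinates $\psi_{\alpha\alpha}(0)=Q|_{\mathcal F}$ is nonsingular. Thus $\psi_\alpha=0$ has a unique local solution $\alpha_c(\beta,S)$. The Morse lemma with parameters [24, Lemma C.6.1] replaces $\alpha$ by coordinates $\alpha_\pm$, vanishing at $\alpha_c$, such that

$$
\psi=|\alpha_+|^2-|\alpha_-|^2+\varphi,\qquad \varphi(\beta,S)=\psi(\alpha_c(\beta,S),\beta,S).
$$

When $a=0$, uniqueness gives $\alpha_c=0$, so $\varphi$ and $\nabla\varphi$ vanish there. ∎

We restrict each chart to a small product of balls, on which it is bi-Lipschitz. Put $\sigma=\langle Z_1,S_{11}\rangle$. If $S\succeq0$, then $|a|^2\le\mathrm{Tr}\,S_{11}\,\mathrm{Tr}\,S$. After shrinking the chart there is therefore a constant $C_\varphi\ge1$ with

$$
|\nabla\varphi|\le C_\varphi|a|,\qquad |\varphi|\le C_\varphi|a|^2,\qquad\text{and}\qquad C_\varphi|a|^2\le\sigma/4\ \text{ if } S\succeq0. \tag{10}
$$

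**Corollary 1:** Let $P\notin\mathcal E_0$. An irreducible critical point $\bar x$ is a local minimizer of $f$ if and only if $Q\succeq0$ on $\mathcal T_0$ at one point of $\mathcal V(\bar x)$. This condition then holds at all points of $\mathcal V(\bar x)$.

*Proof:* If $\alpha_-$ is absent, (8) and (10) give $\gamma\ge\bar\gamma$ at all feasible points of the chart. If $\alpha_-$ is present, no point of the chart locally minimizes $\gamma$ over the feasible set. So the local minimizers form an open and closed subset of the connected set $\mathcal V(\bar x)$. If this subset is all of $\mathcal V(\bar x)$, Lemma 1.2 shows that $\bar x$ locally minimizes $f$. If it is empty, there are points $x$ arbitrarily near $\bar x$ with $f(x)\le\gamma<\bar\gamma$. ∎

**Lemma 3:** In the setting of Theorem 1, let $r(v,Z)=|\Psi(v,Z)|+\lambda^+(G(v))$. For $(v,Z)$ near $(\bar v,\bar Z)$ there is a feasible $v^\sharp\in\bar v+\mathcal N$ with $|v-v^\sharp|\le C\,r(v,Z)$.

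*Proof:* Write $(v,Z)=(v_1,\bar Z)+e$ with $v_1\in\bar v+\mathcal N$ and $e\perp\mathcal N\times\{0\}$. Since $\Psi(v_1,\bar Z)=0$, we have $\Psi(v,Z)=\Psi'(\bar v,\bar Z)e+o(|e|)$ as $(v,Z)\to(\bar v,\bar Z)$. Proposition 1 gives $|e|\le Cr$. Hence $\lambda^+(G(v_1))\le Cr$, and so $S(v_1)=\mathrm{diag}(0,S_{22})\succeq-CrI$. Adding $CrI$ to the coordinate $S_{22}$ gives $v^\sharp$. ∎

## V. DESCENT METHOD

### A. Descent Step Generator

The following step $s(x)$ is a form of proximity control [2].

> **Step $s(x)$ for $x\in\mathcal K$**
>
> 1) If $x$ is critical, return $x$. Otherwise put $\mu=1$ and let $\Omega$ consist of one peak frequency of $T(x,\cdot)$.
> 2) Let $h$ minimize $m_\Omega(x,h)+\frac\mu2|h|^2$.
> 3) If $m(x,h)>m_\Omega(x,h)+\frac\mu4|h|^2$, add to $\Omega$ a frequency attaining $m(x,h)$ and go to 2.
> 4) If $f(x+h)>m(x,h)+\frac\mu4|h|^2$, double $\mu$ and go to 2.
> 5) Return $x+h$.

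**Lemma 4:** The procedure is finite. Each $\bar x\in\mathcal K$ has a neighborhood $U\subset\mathcal K$ and a constant $\Lambda$ such that

$$
f(s(x))+\tfrac12|s(x)-x'|^2\le f(x')+\Lambda|x'-x|^2\qquad(x,x'\in U).
$$

*Proof:* Take a closed ball $B(\bar x,2\rho)\subset\mathcal K$ on which (1) holds and $\|T'\|\le\ell$. Put $U=B(\bar x,\rho)$. The models are $\ell$-Lipschitz in $h$, so $|h|\le\ell/\mu$. No doubling occurs once $\mu\ge\max\{2\kappa,\ell/\rho\}$. Hence $\mu$ has a bound $\bar\mu$ that is uniform on $U$.

Suppose step 3 repeats forever with $\mu$ fixed, producing $h_i$ and $\Omega_i$. For $i<l$ we have $m_{\Omega_l}(x,h_i)=m(x,h_i)$, so

$$
\tfrac\mu4|h_l|^2<m(x,h_l)-m_{\Omega_l}(x,h_l)\le2\ell|h_l-h_i| .
$$

A convergent subsequence of $h_l$ therefore tends to zero. For every $h$,

$$
f(x)-\ell|h_l|\le m_{\Omega_l}(x,h_l)\le m(x,h)+\tfrac\mu2|h|^2 .
$$

In the limit, $h=0$ minimizes the right-hand side. So $x$ is critical, contrary to step 1.

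At termination, $f(x+h)\le m_\Omega(x,h)+\frac\mu2|h|^2$. Put $h'=x'-x$. Strong convexity and (1) give

$$
f(x+h)+\tfrac\mu2|h-h'|^2\le m(x,h')+\tfrac\mu2|h'|^2\le f(x')+\tfrac{\kappa+\bar\mu}2|h'|^2 .
$$

For critical $x$ the same inequalities hold with $h=0$ and $\mu=1$. ∎

### B. Algorithms

Put $t_k=1/(k+1)$ and $\pi(h)=\frac18\min\{|h|^2,|h|^4\}$. We write $\eta_x$ for the $x$-component of $\eta$.

> **Outer iteration.** Given $x_k\in\mathcal K$, let $Y_k$ consist of $x_k$ and those trial points below that lie in $\mathcal K$. Choose $x_{k+1}$ to minimize $f(x)+\pi(x-x_k)$ over the finite set $s(Y_k)$.

> **Variant I.** Fix a sequence $b_k$ that is dense in the unit ball of $\mathbb R^d$. The trial point is $x_k+t_kb_k$.

Independent uniform samples $b_k$ are dense with probability one.

> **Variant II.** If $x_k$ is not irreducible, there are no trial points. Otherwise:
>
> 1) Choose $v_k\in\mathcal V(x_k)$ and a symmetric $Z_k$ minimizing $|\Psi(v_k,\cdot)|$. Below, $G$, $\Psi$ and their derivatives are evaluated at $(v_k,Z_k)$.
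> 2) *Newton trial.* Take $x_k+\eta_x$, where $(\eta,W)$ minimizes the convex function
> $$|\Psi+\Psi'(\eta,W)|+\lambda^+(G+G'\eta)+|(\eta,W)|^2. \tag{11}$$
> 3) *Curvature trials.* Let $G=\sum_i\lambda_ie_ie_i^T$ be a spectral decomposition with $\lambda_1\ge\dots\ge\lambda_N$. For each $l\in\{1,\dots,N-1\}$ with $\lambda_{l+1}<0$, put $E_l=[e_1\cdots e_l]$ and $F_l=\sum_{i>l}\lambda_i^{-1}e_ie_i^T$. Minimize
> $$\langle Z_k,\ G''(\eta,\eta)-2(G'\eta)F_l(G'\eta)\rangle$$
> over unit vectors $\eta$ with $E_l^T(G'\eta)E_l=0$, if there are any. Take $x_k+t_k\eta_x$.

Neither variant stops at a critical point.

Distinguishing $|h_1|\ge|h_2|$ from $|h_1|<|h_2|$ gives $\pi(h_1+h_2)\le\frac12|h_1|^2+2|h_2|^4$. Lemma 4 then yields, for $\hat x\in Y_k\cap U$ and $x'\in U$,

$$
f(x_{k+1})+\pi(x_{k+1}-x_k)\le f(x')+\Lambda|x'-\hat x|^2+2|x'-x_k|^4. \tag{12}
$$

Taking $U$ around $x_k$ and $\hat x=x'=x_k$ gives

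$$
f(x_{k+1})+\pi(x_{k+1}-x_k)\le f(x_k). \tag{13}
$$

### C. Convergence

**Theorem 2:** Fix the dimensions and the affine static structure. Let $x_k$ be generated by either variant from any $x_0\in\mathcal K$. For every plant, each accumulation point in $\mathcal K$ is critical.

Suppose further that $P$ lies outside a certain proper algebraic set, and that either

- (a) $P$ is four-block, or
- (b) $x_k$ has an irreducible accumulation point in $\mathcal K$.

Then $x_k$ converges to a **local minimizer** $x^*\in\mathcal K$ of $f$. Put $\varepsilon_k=f(x_k)-f(x^*)$. There are $q<1$ and $C$ such that, for all large $k$,

$$
\varepsilon_{k+1}\le q\,\varepsilon_k\ \ \text{(variant I)},\qquad
\varepsilon_{k+1}\le C\varepsilon_k^2\ \ \text{(variant II)},\qquad
|x_k-x^*|\le C\varepsilon_k^{1/4}.
$$

Thus the iterates converge R-linearly in variant I and R-quadratically in variant II.

*Proof: Step 1. Criticality.* Let $x^*\in\mathcal K$ be an accumulation point, put $\bar\gamma=f(x^*)$, and take $U$ around $x^*$. By (13), $f(x_k)\downarrow\bar\gamma$. Passing to the limit in (12) with $\hat x=x_k$ gives

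$$
f(x^*)\le f(x')+\Lambda|x'-x^*|^2+2|x'-x^*|^4\qquad(x'\in U).
$$

Hence $0\in\partial f(x^*)$.

The exceptional set is $\mathcal E_0\cup\mathcal E_1$ for four-block dimensions and $\mathcal E_0$ otherwise. By Lemma 2, (a) implies (b). So let $x^*$ be irreducible. We shrink all charts of Theorem 1 so that their $x$-components lie in $U$.

*Step 2. Linear convergence, for both variants.* Cover $\mathcal V(x^*)$ by finitely many charts. By Lemma 1, if $x_k$ is near $x^*$, then any $v\in\mathcal V(x_k)$ lies in one of them. Put $\rho^2=|\alpha_+|^2+\sigma$ at $v$. By (8) and (10), $\varepsilon_k\le2\rho^2$.

For $0<\tau<1$, define $v_\tau$ by replacing $\alpha_+$ with $(1-\tau)\alpha_+$ and $S$ with $DSD$, where $D=\mathrm{diag}((1-\tau)I,I)$. This point is feasible. The quantity $|\alpha_+|^2+\sigma$ falls by at least $\tau\rho^2$. The coordinate $a$ moves by at most $2\tau|a|$ and its norm does not increase. By (10), $\varphi$ therefore changes by at most $\tau\sigma/2$. Hence

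$$
\gamma(v_\tau)\le f(x_k)-\tau\rho^2/2,\qquad |v_\tau-v|\le C\tau\rho .
$$

Apply (12) with $\hat x=x_k$ and with $x'$ the $x$-component of $v_\tau$. For a small fixed $\tau$,

$$
\varepsilon_{k+1}\le\varepsilon_k-\tau\rho^2/2+C\tau^2\rho^2\le\varepsilon_k-\tau\rho^2/4\le q\,\varepsilon_k,\qquad q=1-\tau/8 .
$$

This holds whenever $x_k$ lies in some fixed ball $B(x^*,\rho_0)$.

Once $\varepsilon_k<1/8$, (13) gives $|x_{k+1}-x_k|\le(8\varepsilon_k)^{1/4}$. Choose such a $k$ with

$$
|x_k-x^*|+(8\varepsilon_k)^{1/4}/(1-q^{1/4})<\rho_0 .
$$

By induction, all later iterates stay in the ball. The step lengths are summable, so $x_k\to x^*$ and $|x_k-x^*|\le C\varepsilon_k^{1/4}$. In particular,

$$
|x_k-x^*|=o(t_k). \tag{14}
$$

*Step 3. The multiplier estimate of variant II.* Let $\bar v\in\mathcal V(x^*)$ have multiplier $\bar Z$. The map $\Psi$ is affine in $Z$, and $\partial_Z\Psi$ is uniformly injective near $\bar v$. Also $|\Psi(v_k,Z_k)|\le|\Psi(v_k,\bar Z)|$. So for $v_k$ near $\bar v$,

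$$
|Z_k-\bar Z|\le C|\Psi(v_k,\bar Z)|. \tag{15}
$$

*Step 4. The limit is a local minimizer.* Suppose it is not. By Corollary 1, $Q$ has a negative direction in $\mathcal T_0$ at every $\bar v\in\mathcal V(x^*)$. We claim that for some $\bar v$ and some unit $\bar\eta\in\mathcal T_0$ with $Q(\bar\eta,\bar\eta)<0$, a subsequence of trial points satisfies

$$
\hat x_k=x_k+t_k(\bar\eta_x+o(1)). \tag{16}
$$

In variant I this follows from the density of $b_k$.

In variant II, pass to a subsequence with $v_k\to\bar v$. By (15), $Z_k\to\bar Z$. Take $l=\dim\ker G(\bar v)$. We have $1\le l<N$, because $\bar Z\ne0$ and $\bar\gamma>0$. This $l$ is admissible in step 3 of the variant for large $k$, and $F_l\to G(\bar v)^\dagger$. Along a further subsequence, $E_l$ converges to an orthonormal basis of $\ker G(\bar v)$. The maps $\eta\mapsto E_l^T(G'\eta)E_l$ then converge to a map that is onto, by Theorem 1. So their kernels converge to $\mathcal T_0$. The quadratic forms converge to $Q$. The computed unit vectors therefore accumulate at a minimizer of $Q$ on the unit sphere of $\mathcal T_0$. This proves (16).

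The manifold $\{S=0\}$ is feasible and has tangent space $\mathcal T_0$. Take a curve $v(t)=\bar v+t\bar\eta+O(t^2)$ in it. On this manifold $\gamma-\bar\gamma=\psi$, and $\nabla\psi(\bar v)=0$. Hence

$$
\gamma(v(t))=\bar\gamma+\tfrac12t^2Q(\bar\eta,\bar\eta)+o(t^2).
$$

Let $x'$ be the $x$-component of $v(t_k)$. By (14) and (16), $|x'-\hat x_k|=o(t_k)$ and $|x'-x_k|=O(t_k)$. For large $k$ in the subsequence, (12) gives

$$
f(x_{k+1})\le\bar\gamma+\tfrac12t_k^2Q(\bar\eta,\bar\eta)+o(t_k^2)<\bar\gamma .
$$

This contradicts $f(x_k)\downarrow\bar\gamma$.

*Step 5. Quadratic convergence of variant II.* By Lemma 1 and compactness, it suffices to prove the bound for $v_k$ in a small neighborhood of an arbitrary $\bar v\in\mathcal V(x^*)$. By Step 4 and Corollary 1, $\alpha_-$ is absent. So (8) and (10) give $\varepsilon_k\ge|\alpha_+|^2+\sigma/2$ at $v_k$.

Set the coordinates $\alpha_+$ and $a$ of $v_k$ to zero. Since $S_{22}\succeq0$, the resulting point $v^\flat\in\bar v+\mathcal N$ is feasible. By (10), $|v_k-v^\flat|\le C\sqrt{\varepsilon_k}$. Since $\Psi(v^\flat,\bar Z)=0$, (15) gives $|Z_k-\bar Z|\le C\sqrt{\varepsilon_k}$.

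By Taylor's formula, (11) has value $O(\varepsilon_k)$ at $(v^\flat-v_k,\bar Z-Z_k)$. Its minimizer $(\eta,W)$ therefore has norm $O(\sqrt{\varepsilon_k})$. A second use of Taylor's formula gives

$$
r(v_k+\eta,Z_k+W)=O(\varepsilon_k).
$$

Lemma 3 provides a feasible $v^\sharp\in\bar v+\mathcal N$ within $O(\varepsilon_k)$ of $v_k+\eta$. Its $x$-component $x'$ satisfies

$$
f(x')\le\bar\gamma,\qquad |x'-(x_k+\eta_x)|=O(\varepsilon_k),\qquad |x'-x_k|=O(\sqrt{\varepsilon_k}).
$$

Now (12), applied to the Newton trial point, gives $\varepsilon_{k+1}\le C\varepsilon_k^2$. ∎

### D. Practical Aspects

Variant I keeps the main computational feature of [1]. It has no Lyapunov variables. Each tangent program is a quadratic semidefinite program in $d+1$ unknowns over finitely many frequencies. Evaluating $m(x,h)$ amounts to computing the H∞ norm of a system of order $2n$.

Variant II needs no sampling. An iteration uses one linear matrix inequality, one least-squares problem, one convex program, $O(N)$ eigenvalue problems and at most $N+1$ calls to $s$. Its subproblems have $O(d+N^2)$ unknowns, so it is the more expensive choice for large plants.

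The analysis assumes exact norm evaluations, criticality tests and subproblem solutions. The constants and the onset of the rates depend on the problem, and no worst-case complexity bound is claimed. Genericity refers to all entries of $(M_0,\tilde B,\tilde C)$, so a family of plants with prescribed zero entries may lie in the exceptional set. We report no numerical experiments.

## VI. CONCLUSION

For static controllers with affine structure and almost every four-block plant, nonsmooth H∞ synthesis can be made to converge to a local minimizer from every stabilizing start. The rate is linear without Lyapunov variables and quadratic with them. This includes open sets of plants on which minimizers are not isolated or every frequency is a peak.

Dynamic controllers remain outside the result. Their reduction to static feedback fixes some entries of the augmented plant, whereas Proposition 1 varies all of them.
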